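# On the bias of adjusting for a misclassified nominal confounder when the confounder and exposure distributions are arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjusting for a non-differential proxy of a confounder can increase bias. For a nominal confounder, Peña, Balgi, Sjölander, and Gabriel proved that the adjusted risk difference lies between the crude and the true ones if the confounder is uniform and both the exposure and the proxy depend on it in a fully symmetric way. We remove the assumptions on the confounder and the exposure, and weaken the one on the proxy to *flatness*: the probability of wrongly recording a level does not depend on the true level. We then obtain the same ordering from a testable condition, which holds automatically in their setting. For unknown flat error rates, we give a testable condition that is necessary and sufficient, together with sharp bounds on the causal effect. We also prove that adjusting for a flat proxy reduces the worst-case bias over bounded outcomes in every population where that bias is nonzero. Conversely, for a confounder with four or more levels, any non-flat proxy increases the worst-case bias in some population, provided that its misclassification matrix is positive, has distinct rows, and has no more columns than rows.

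**Keywords:** bias attenuation, causal inference, misclassification, partial identification

**MSC 2020:** 62D20

## 1 Introduction

Confounders such as occupation, diagnosis, or region of birth have no natural order, and they are often recorded with error. An investigator who wants the average causal effect of an exposure must then decide whether to adjust for the recorded category. We study this decision when the error is non-differential.

Greenland [1] suggested that adjusting for a misclassified binary confounder gives an effect between the crude and the true ones. Ogburn and VanderWeele [2] proved this when the expected outcome is monotonic in the confounder, and gave a counterexample without monotonicity. Peña [3] showed that their condition can be checked on the proxy, and Sjölander et al. [4] gave further results for a binary confounder. Ordinal confounders with tapered errors were considered in refs. [5] and [6, Section 3]. More recently, Zhang and Lee [7] proved the ordering for ordinal and continuous confounders under monotonicity and positive dependence. They point out that their results do not directly apply to unordered confounders with more than two levels.

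For such confounders, the strongest result that we know of is due to Peña et al. [6, Theorem 3]. It leaves the outcome unrestricted. However, the confounder must be uniform, the exposure must have as many levels as the confounder, and the conditional distributions of the exposure and the proxy must each be governed by a single parameter. Those authors ask whether the assumptions can be weakened, and whether they can be replaced by testable ones.

We improve their theorem in two ways, allowing arbitrary distributions for the confounder and the exposure. Section 3 keeps the conclusion and derives it from conditions on the observed data, for a larger class of proxies. Section 4 puts no condition on the data and compares the largest biases that a bounded outcome can produce. There we also show that, for four or more levels and under mild regularity conditions, our class of proxies cannot be enlarged. The proofs are in the Appendix, and they use none of the attenuation results above.

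## 2 Preliminaries

Let $A$ be a discrete exposure with any number of levels, and $Y$ a discrete or continuous outcome with finite mean. The unobserved confounder $C$ has levels $1,\dots,K$ with $K\ge2$, and it suffices for confounding control. Its proxy $D$ has finitely many levels, each of positive probability, and satisfies $(A,Y)\perp D|C$. We contrast two exposure levels $a$ and $\bar a$, and write $a'$ for either of them. Throughout, we assume positivity: $p(a',c)>0$ for all $c$.

The true and the partially adjusted means are
$$E[Y_{a'}]=\sum_cE[Y|a',c]p(c),\qquad S_{a'}=\sum_dE[Y|a',d]p(d),$$
and the three risk differences are
$$RD_{\text{true}}=E[Y_a]-E[Y_{\bar a}],\quad RD_{\text{obs}}=S_a-S_{\bar a},\quad RD_{\text{crude}}=E[Y|a]-E[Y|\bar a].$$
The word "between" always includes the endpoints.

We say that $p(D|C)$ is **flat** if $D$ has $K$ levels and, after a suitable matching of labels,
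$$p(d|c)=\begin{cases}q_d+\rho&\text{if }d=c\\ q_d&\text{otherwise,}\end{cases}\qquad\text{with }\rho=1-\sum_dq_d\ne0.$$
It is **positively flat** if $\rho>0$. Such matrices are called equal-input matrices in Markov chain theory [8]. For example, suppose that a register returns the right category with probability $\rho$, and otherwise returns the category of a randomly chosen person. Then $p(D|C)$ is positively flat, whatever the frequencies of the categories.

In ref. [6], a distribution is called **preferential** if it is positively flat and all the $q_d$ are equal. Theorem 3 there reads as follows: if $A$, $C$, and $D$ all have $K$ levels, $p(C)$ is uniform, and $p(A|C)$ and $p(D|C)$ are preferential, then $RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$. Positivity excludes from that statement only the degenerate case where $A$ determines $C$, in which $RD_{\text{obs}}=RD_{\text{crude}}$ whenever the former is defined.

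Finally, let $\sigma_a=1$, $\sigma_{\bar a}=-1$, and $r_{a'k}=p(D=k|a')$. Define
$$\begin{aligned}\beta_{a'k}&=\sigma_{a'}\big(p(C=k|a')-p(C=k)\big)\big(E[Y|a',C=k]-E[Y|a']\big),\\ b_{a'k}&=\sigma_{a'}\big(p(D=k|a')-p(D=k)\big)\big(E[Y|a',D=k]-E[Y|a']\big).\end{aligned}$$
Summing over both indices gives
$$RD_{\text{crude}}-RD_{\text{true}}=\sum_{a',k}\beta_{a'k},\qquad \Delta:=RD_{\text{crude}}-RD_{\text{obs}}=\sum_{a',k}b_{a'k}.\tag{1}$$
Thus, $\beta_{a'k}$ is the contribution of level $k$ in exposure group $a'$ to the confounding bias. The quantities $r_{a'k}$, $b_{a'k}$, and $\Delta$ are observable.

## 3 Settings with a given outcome

Our starting point is that adjusting for a positively flat proxy shrinks every contribution to the bias without reversing its sign. For a flat distribution, let
$$\gamma_{a'k}=\frac{\rho^2p(C=k|a')}{r_{a'k}}=\rho\Big(1-\frac{q_k}{r_{a'k}}\Big).$$

**Theorem 1.** *Let $p(C)$ and $p(A|C)$ be arbitrary, and let $p(D|C)$ be positively flat. Then, $0<\gamma_{a'k}\le1$, $b_{a'k}=\gamma_{a'k}\beta_{a'k}$, and*
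$$RD_{\text{obs}}-RD_{\text{true}}=\sum_{a',k}(1-\gamma_{a'k})\beta_{a'k}.$$
*In particular, $RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$ if the $\beta_{a'k}$, or equivalently the $b_{a'k}$, are all non-negative or all non-positive.*

The calculation behind the theorem is the classical matrix correction for misclassification [9,10], with the outcome centered within each exposure group. It shows that adjustment can do harm only by disturbing a cancellation between contributions of opposite signs. The next theorem allows such contributions. It assumes that the error rates are known up to a common factor.

**Theorem 2.** *Let $p(C)$ and $p(A|C)$ be arbitrary. Let $p(D|C)$ be positively flat with $q_k=t\nu_k$, where the $\nu_k>0$ are given and $t\ge0$ is unknown. Let*
$$H(x)=\sum_{a',k:\ r_{a'k}/\nu_k\le x}b_{a'k}.$$
*If $H(x)\ge0$ for all $x$, then $RD_{\text{true}}\le RD_{\text{obs}}\le RD_{\text{crude}}$. If $H(x)\le0$ for all $x$, then $RD_{\text{true}}\ge RD_{\text{obs}}\ge RD_{\text{crude}}$.*

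For a preferential proxy, the $\nu_k$ can be taken equal. One then sorts the $2K$ numbers $b_{a'k}$ by $r_{a'k}$ and inspects their partial sums. In some populations, this test is passed by every outcome.

**Corollary 3.** *Let $p(D|C)$ be positively flat with $p(D)=p(C)$. Let the $2K$ ratios $p(a'|c)/p(a')$ take at most two distinct values. Then, for every outcome, one of the two conditions in Theorem 2 holds with $\nu_k=p(D=k)$. Hence, $RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$.*

The corollary contains ref. [6, Theorem 3]. Under the assumptions of that theorem, $p(A)$, $p(C)$, and $p(D)$ are uniform, and $p(a'|c)$ takes two values. The corollary also covers non-uniform confounders, for instance $p(C)=(1/2,1/3,1/6)$ with a binary exposure and $p(a|C)=(0.8,0.2,0.2)$. The requirement $p(D)=p(C)$ holds in the register example of Section 2. Xin et al. [11] use the same requirement in a study of regression on misclassified group labels.

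When nothing is known about the rates $q_k$, we can give an exact answer. Fix the observed distribution $p(A,D,Y)$, where $D$ has $K$ levels and all $r_{a'k}>0$. A *compatible model* is a distribution $p(A,C,D,Y)$ that has this margin, satisfies the assumptions of Section 2, and has a positively flat $p(D|C)$. Define the observable intervals and functions
$$I_k=\{x\ge0:\ x\le p(D=k|A,Y)\text{ almost surely, and }x<\min(r_{ak},r_{\bar ak})\},$$
$$f_k(x)=\frac{b_{ak}r_{ak}}{r_{ak}-x}+\frac{b_{\bar ak}r_{\bar ak}}{r_{\bar ak}-x}.$$

**Theorem 4.** *$RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$ in every compatible model if and only if*
$$\Delta\Big(\Delta+\frac{b_{ak}}{r_{ak}-x}+\frac{b_{\bar ak}}{r_{\bar ak}-x}\Big)\ge0\quad\text{for all }k\text{ and all nonzero }x\in I_k.\tag{2}$$
*Moreover, for any real $\theta$, $RD_{\text{crude}}-RD_{\text{true}}\ge\theta$ in every compatible model if and only if*
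$$\sum_k\inf_{x\in I_k}\big(f_k(x)+\theta x\big)\ge\theta.$$
*The last statement also holds with both inequalities reversed and $\sup$ in place of $\inf$.*

After clearing denominators, condition (2) consists of $K$ polynomial inequalities of degree at most two, each on an interval. The second part of the theorem gives sharp bounds on $RD_{\text{true}}$, whether or not (2) holds. Describing the compatible models through their error rates follows Molinari [12], and the parameter $\theta$ is a standard device of fractional programming [13]. What flatness adds is that the $K$ error rates can be examined one at a time.

For example, let $A$ and $Y$ be binary with $p(a)=0.5$, and suppose that we observe the following.

| $k$ | $r_{ak}$ | $r_{\bar ak}$ | $E[Y\mid a,D=k]$ | $E[Y\mid \bar a,D=k]$ | $b_{ak}$ | $b_{\bar ak}$ |
|---|---|---|---|---|---|---|
| 1 | 0.6 | 0.2 | 0.6 | 0.55 | 0.020 | 0.010 |
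| 2 | 0.2 | 0.3 | 0.3 | 0.30 | 0.010 | 0.010 |
| 3 | 0.2 | 0.5 | 0.4 | 0.60 | 0.015 | −0.015 |

Here $RD_{\text{crude}}=0$ and $RD_{\text{obs}}=-0.05$. Condition (2) is clear for $k=1,2$. For $k=3$ and $0\le x<0.2$, we have $0.015/(0.2-x)\ge0.075$ and $0.015/(0.5-x)\le0.05$. Hence, $RD_{\text{true}}\le-0.05$ in every compatible model. There is slack in these inequalities, so (2) also holds for all nearby observed distributions.

Theorem 3 in ref. [6] does not apply to this example, and neither do the results that assume monotonicity. Indeed, in any compatible model, $q_2\le p(D=2|a,Y=1)=0.12$. The exposure odds $(r_{ak}-q_k)/(r_{\bar ak}-q_k)$ given $C=k$ are therefore at least $3$, in $[4/9,2/3]$, and at most $2/5$ for $k=1,2,3$, respectively. But $E[Y|\bar a,C=k]-E[Y|\bar a]$ has signs $+,-,+$, by equation (4) in the Appendix. Thus, no ordering of $C$ makes both $p(a|C)$ and $E[Y|\bar a,C]$ monotonic.

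### 3.1 Binary confounder and proxy

If $C$ and $D$ are binary and dependent, then $p(D|C)$ is positively flat for one of the two labelings of $C$. Theorem 4 then needs no assumption on the errors other than that they are non-differential. So condition (2) is the weakest condition on the observed distribution that guarantees the ordering.

In particular, it covers the condition in ref. [3] that $A$ is binary and $E[Y|a',D]$ is monotonic in $D$ in the same direction for both exposure levels. In that case, $p(D=k)$ is an average of $r_{ak}$ and $r_{\bar ak}$, so no two of the four $b_{a'k}$ have opposite signs.

## 4 Settings with a worst-case outcome

Every informative binary proxy is flat, so the counterexample in ref. [2] shows that flatness alone cannot give the ordering for every outcome. However, an important consequence of the ordering survives. Fix $p(A,C,D)$, and let
$$W_{\text{crude}}=\sup|RD_{\text{crude}}-RD_{\text{true}}|,\qquad W_{\text{obs}}=\sup|RD_{\text{obs}}-RD_{\text{true}}|,$$
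where the suprema are over all $p(Y|A,C)$ with $0\le Y\le1$. If the ordering holds for every outcome, then $W_{\text{obs}}\le W_{\text{crude}}$. We say that $p(D|C)$ is **safe** if $W_{\text{obs}}\le W_{\text{crude}}$ for every $p(A,C)$ that satisfies positivity.

**Theorem 5.** *Let $p(C)$ and $p(A|C)$ be arbitrary, and let $p(D|C)$ be flat. Then, $\gamma=\min_{a',k}\gamma_{a'k}$ is positive and*
$$W_{\text{obs}}\le(1-\gamma)W_{\text{crude}}.$$
*In particular, every flat distribution is safe.*

The following converse shows that flatness is more than a convenient assumption.

**Theorem 6.** *Let $D$ have at most $K$ levels. Let $p(D|C)$ be strictly positive, and let no two levels of $C$ give the same distribution of $D$. If $K\ne3$, then $p(D|C)$ is safe if and only if it is flat. If $K=3$, then it is safe if and only if*
$$\sum_d\frac{\big(p(d|C=i)-p(d|C=j)\big)\big(p(d|C=i)-p(d|C=k)\big)}{p(d|C=l)}\ge0\tag{3}$$
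*for all distinct $i,j,k$ and all $l$.*

Condition (3) amounts to nine inequalities. For a flat distribution, the left side is $\rho^2/p(D=i|C=l)>0$. Therefore, when $K=3$, all distributions close enough to a strictly positive flat one are safe. No such freedom remains when $K\ge4$. In that case, flatness is also needed for the ordering in Theorem 1.

**Corollary 7.** *Under the conditions of Theorem 6, let $K\ge4$ and let $p(D|C)$ not be flat. Then, there is a population with binary $A$ and $Y$ in which all $\beta_{a'k}\ge0$ and yet $RD_{\text{true}}<RD_{\text{crude}}<RD_{\text{obs}}$.*

Neither strict positivity nor the restriction on the number of proxy levels can be omitted from Theorem 6. Appendix B ends with an example for each.

### 4.1 Sensitivity to departures from flatness

Safety is a requirement on all populations at once. In a given population, the guarantee in Theorem 5 deteriorates only gradually as the proxy moves away from flatness.

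**Theorem 8.** *Let $p(D|C)$ and $\gamma$ be as in Theorem 5. Let $p^*(D|C)$ satisfy $e^{-\varepsilon}p(d|c)\le p^*(d|c)\le e^{\varepsilon}p(d|c)$ for all $c$ and $d$. If $p^*(D|C)$ replaces $p(D|C)$, then*
$$W^*_{\text{obs}}\le(1-\gamma+3\varepsilon)W_{\text{crude}}.$$

Our last result assumes nothing about the pattern of the errors. Let
$$\tau=\min_{a',c}\sum_dp(d|c)p(c|a',d).$$
The sum is the average posterior probability of the true level, among subjects with $A=a'$ and $C=c$.

**Theorem 9.** *Let $p(C)$, $p(A|C)$, and $p(D|C)$ be arbitrary, with any finite number of proxy levels. Then,*
$$W_{\text{obs}}\le2(1-\tau)W_{\text{crude}}.$$
*For every value $\tau\in(0,1]$, there is a model that attains equality with $W_{\text{crude}}>0$.*

Thus, adjustment never more than doubles the worst-case bias, and the constant two is optimal. If $D$ has the same levels as $C$, adjustment does not increase the worst-case bias whenever sensitivity times positive predictive value is at least $1/2$ for each level in both exposure groups.

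## 5 Discussion

Uniformity of the confounder and symmetry of the exposure are not needed to justify adjusting for a nominal proxy. For positively flat errors, they can be replaced by a condition on the observed data. If the aim is to reduce the worst-case bias, they can be dropped altogether. Within the class of proxies in Theorem 6, flatness is then exactly the assumption required for four or more levels.

Flatness itself remains a substantive assumption when $K\ge3$. The distribution $p(A,D,Y)$ cannot refute it, since it is always compatible with $D=C$. A validation sample can refute it, and Theorem 8 accommodates approximate agreement. Our conditions also refer to population quantities, so their use requires an allowance for sampling error. We have not classified the safe proxies that have structural zeros or more levels than the confounder.

# Appendix

## A Proofs for Section 3

**Proof of Theorem 1.** Fix $a'$, and write $Q_c=p(c|a')$, $m_c=E[Y|a',c]$, and $\mu=E[Y|a']$. Since the errors are flat and non-differential,
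$$r_{a'k}=q_k+\rho Q_k,\qquad r_{a'k}-p(D=k)=\rho\big(Q_k-p(C=k)\big).$$
Moreover, $\sum_cQ_c(m_c-\mu)=0$ and, thus,
$$r_{a'k}\big(E[Y|a',D=k]-\mu\big)=\sum_cQ_c\,p(D=k|c)(m_c-\mu)=\rho Q_k(m_k-\mu).\tag{4}$$
Multiplying these identities gives $b_{a'k}=\gamma_{a'k}\beta_{a'k}$. Also, $0<\gamma_{a'k}\le\rho\le1$, because $0\le q_k<r_{a'k}$. The remaining claims follow from equation (1). $\square$

**Proof of Theorem 2.** Let $x_1<\dots<x_n$ be the distinct values of $r_{a'k}/\nu_k$. They exceed $t$, because $r_{a'k}>q_k$. The numbers
$$\omega_l=\frac{1}{\rho(1-t/x_l)}-1$$
satisfy $\omega_1\ge\dots\ge\omega_n\ge0$. If $r_{a'k}/\nu_k=x_l$, then Theorem 1 gives $(1-\gamma_{a'k})\beta_{a'k}=\omega_lb_{a'k}$. Summation by parts yields
$$RD_{\text{obs}}-RD_{\text{true}}=\sum_{l<n}(\omega_l-\omega_{l+1})H(x_l)+\omega_nH(x_n).$$
Since $RD_{\text{crude}}-RD_{\text{obs}}=H(x_n)$, both claims follow. $\square$

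**Proof of Corollary 3.** From $p(D)=p(C)$, we get $q_k=(1-\rho)\nu_k$. Therefore, the numbers
$$z_{a'k}=\frac{r_{a'k}}{\nu_k}=1-\rho+\rho\,\frac{p(a'|C=k)}{p(a')}$$
take at most two values. Let $u_{a'k}=\sigma_{a'}r_{a'k}(E[Y|a',D=k]-E[Y|a'])$. Then, $\sum_{a',k}u_{a'k}=0$ and $b_{a'k}=(1-1/z_{a'k})u_{a'k}$.

If all $z_{a'k}=1$, then $H=0$. Otherwise, the two values satisfy $x_1<1<x_2$, because $\sum_k\nu_kz_{a'k}=1=\sum_k\nu_k$ for each $a'$. Let $U$ be the sum of the $u_{a'k}$ with $z_{a'k}=x_1$. The only possibly nonzero values of $H$ are
$$H(x_1)=(1-1/x_1)U,\qquad H(x_2)=(1/x_2-1/x_1)U.$$
Both coefficients of $U$ are negative, so $H$ does not change sign. $\square$

**Lemma 10.** *There is a compatible model with error rates $q_1,\dots,q_K$ if and only if $q_k\in I_k$ for all $k$.*

**Proof.** In a compatible model, $p(D=k|A,Y)=q_k+\rho\,p(C=k|A,Y)\ge q_k$ almost surely, and $r_{a'k}>q_k$ by positivity.

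Conversely, let $q_k\in I_k$ for all $k$. Then, $\rho=1-\sum_kq_k>1-\sum_kr_{ak}=0$. Draw $(A,Y)$ from its observed distribution. Draw $C$ with probabilities
$$p(C=k|A,Y)=\frac{p(D=k|A,Y)-q_k}{\rho},$$
which are non-negative and sum to one. Finally, draw $D$ from $C$ alone, using the flat distribution with rates $q_k$. This reproduces the observed $p(D|A,Y)$. Positivity holds because $p(C=k|a')=(r_{a'k}-q_k)/\rho>0$. $\square$

**Proof of Theorem 4.** By Theorem 1 and equation (1), every compatible model satisfies
$$RD_{\text{crude}}-RD_{\text{true}}=\sum_{a',k}\frac{b_{a'k}}{\gamma_{a'k}}=\frac{\sum_kf_k(q_k)}{1-\sum_kq_k}.$$
Hence, for any $\theta$,
$$\rho\,(RD_{\text{crude}}-RD_{\text{true}}-\theta)=\sum_k\big(f_k(q_k)+\theta q_k\big)-\theta.\tag{5}$$
By Lemma 10, the $q_k$ range independently over the intervals $I_k$. Since $\rho>0$, this proves the second part of the theorem.

Now, take $\theta=\Delta=\sum_kf_k(0)$ in equation (5). This gives
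$$\rho\,(RD_{\text{obs}}-RD_{\text{true}})=\sum_kq_k\Big(\Delta+\frac{b_{ak}}{r_{ak}-q_k}+\frac{b_{\bar ak}}{r_{\bar ak}-q_k}\Big).$$
The desired ordering is equivalent to $\Delta\,(RD_{\text{obs}}-RD_{\text{true}})\ge0$, so condition (2) is sufficient. If (2) fails at $k$ and $x$, take $q_k=x$ and all other rates equal to zero. Lemma 10 then gives a compatible model in which the ordering fails. $\square$

## B Proofs for Section 4

Distributions are written as row vectors, and $e_i$ is the point mass at $i$. Let $M$ be the matrix with entries $M_{cd}=p(d|c)$ and rows $M_c$. For a strictly positive distribution $Q$ of $C$, define the stochastic matrix
$$T_Q(i,k)=\sum_dM_{id}\frac{Q_kM_{kd}}{(QM)_d}.$$
Then, $QT_Q=Q$. For a set $B$ of levels, $T_Q(i,B)=\sum_{k\in B}T_Q(i,k)$ is the expected posterior probability of $B$ under the prior $Q$ when the true level is $i$. Expected posteriors of this kind are studied under likelihood ratio orderings in ref. [14]. Let
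$$\delta(Q)=\min\{T_Q(i,B)-T_Q(j,B):\ B\subset\{1,\dots,K\},\ i\in B,\ j\notin B\}.$$

For a vector $v$ whose entries sum to zero, let $\|v\|=\frac12\sum_c|v_c|=\max_B\sum_{c\in B}v_c$. As the column vector $m$ ranges over $[0,1]^K$, $vm$ ranges over $[-\|v\|,\|v\|]$. If $v\ne0$, then
$$v=\sum_{i,j:\ v_i>0>v_j}\frac{v_i|v_j|}{\|v\|}(e_i-e_j),\tag{6}$$
and the coefficients sum to $\|v\|$. This is the decomposition behind Dobrushin's contraction coefficient [15].

**Lemma 11.** *For any $p(D|C)$,*
$$W_{\text{obs}}\le\Big(1-\min_{a'}\delta\big(p(C|a')\big)\Big)W_{\text{crude}}.$$
*Moreover, $p(D|C)$ is safe if and only if $\delta(Q)\ge0$ for all strictly positive $Q$. If it is not safe, then there is a population with the properties stated in Corollary 7.*

**Proof.** Let $\pi=p(C)$, $Q=p(C|a')$, and $m_c=E[Y|a',c]$. Then, $E[Y_{a'}]=\pi m$, $E[Y|a']=Qm$, and $S_{a'}=\pi T_Qm$. Since $QT_Q=Q$,
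$$E[Y|a']-E[Y_{a'}]=(Q-\pi)m,\qquad S_{a'}-E[Y_{a'}]=(Q-\pi)(I-T_Q)m.\tag{7}$$
The vectors $m$ for $a$ and $\bar a$ can be chosen independently. Thus, $W_{\text{crude}}$ is the sum of $\|Q-\pi\|$ over the two exposure levels, and $W_{\text{obs}}$ is the sum of $\|(Q-\pi)(I-T_Q)\|$.

For $i\ne j$, the vector $(e_i-e_j)(I-T_Q)$ is non-negative at $i$ and non-positive at $j$. Its norm is therefore attained by a set that contains $i$ but not $j$. Hence,
$$\|(e_i-e_j)(I-T_Q)\|=\max_{B:\ i\in B,\ j\notin B}\big(1-T_Q(i,B)+T_Q(j,B)\big)\le1-\delta(Q).$$
Equation (6) and the triangle inequality give the stated bound. In particular, $p(D|C)$ is safe if $\delta$ is non-negative.

Conversely, suppose that $\kappa=1-T_Q(i,B)+T_Q(j,B)>1$ for some strictly positive $Q$, $i\in B$, and $j\notin B$. Choose $0<\eta<Q_i$, and let $\pi=Q-\eta(e_i-e_j)$. Define a binary exposure by
$$p(a)=s,\qquad p(C|a)=Q,\qquad p(C|\bar a)=\frac{\pi-sQ}{1-s},$$
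where $s>0$ is so small that $p(C|\bar a)$ is strictly positive and $1/(1-s)<\kappa$. Then, $p(C)=\pi$ and $W_{\text{crude}}=\eta+s\eta/(1-s)=\eta/(1-s)$.

Let $Y$ be the indicator of the event $\{A=a,\ C\in B\}$. By equation (7),
$$RD_{\text{crude}}-RD_{\text{true}}=\eta,\qquad RD_{\text{obs}}-RD_{\text{true}}=\eta\kappa>W_{\text{crude}}.$$
Thus, $p(D|C)$ is not safe. The only nonzero contributions are $\beta_{ai}=\eta(1-Q(B))$ and $\beta_{aj}=\eta Q(B)$, and both are positive. $\square$

**Proof of Theorem 5.** Let $Q=p(C|a')$, $i\in B$, and $j\notin B$. Flatness gives $M_i-M_j=\rho(e_i-e_j)$ and
$$p(C\in B|a',D=k)=Q(B)+\frac{\rho Q_k}{r_{a'k}}\big(1_B(k)-Q(B)\big).$$
Therefore,
$$\begin{aligned}T_Q(i,B)-T_Q(j,B)&=\rho\big(p(C\in B|a',D=i)-p(C\in B|a',D=j)\big)\\&=\gamma_{a'i}(1-Q(B))+\gamma_{a'j}Q(B).\end{aligned}$$
Each $\gamma_{a'k}=\rho^2Q_k/r_{a'k}$ is positive, whatever the sign of $\rho$. Thus, $\delta(Q)\ge\gamma>0$, and Lemma 11 applies. $\square$

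In the next three lemmas, we assume that $p(D|C)$ is safe and satisfies the conditions of Theorem 6. Since $M$ is strictly positive, $T_Q$ is defined and continuous for all distributions $Q$, including those with zero entries. So Lemma 11 implies that
$$T_Q(i,B)\ge T_Q(j,B)\quad\text{for all }Q\text{ and }B,\text{ whenever }i\in B\text{ and }j\notin B.\tag{8}$$

**Lemma 12.** *The matrix $M$ is square and invertible.*

**Proof.** As $M$ has at most $K$ columns, it suffices to show that its rows are linearly independent. Suppose that $vM=0$ with $v\ne0$. Then, the entries of $v$ sum to zero, and $vT_Q=0$ for all $Q$. With $B=\{c:v_c>0\}$, equation (6) gives
$$\sum_{i,j:\ v_i>0>v_j}v_i|v_j|\big(T_Q(i,B)-T_Q(j,B)\big)=0.$$
By (8), every term vanishes for every $Q$. Fix one pair $i,j$ in the sum, and take $Q=(e_i+e_j)/2$. Then,
$$0=\sum_d(M_{id}-M_{jd})\frac{M_{id}}{M_{id}+M_{jd}}=\frac12\sum_d\frac{(M_{id}-M_{jd})^2}{M_{id}+M_{jd}},$$
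where the second equality uses $\sum_d(M_{id}-M_{jd})=0$. This contradicts $M_i\ne M_j$. $\square$

Let $K\ge4$ and $i\ne j$. We say that two proxy levels belong to the same *$(i,j)$-class* if their columns in $M$ become proportional when rows $i$ and $j$ are deleted.

**Lemma 13.** *Let $K\ge4$. Then, $\sum_{d\in P}(M_{id}-M_{jd})=0$ for every $(i,j)$-class $P$.*

**Proof.** Denote the sum by $\alpha_P$. Let $R=\{1,\dots,K\}\setminus\{i,j\}$, and let $u_P\in\mathbb R^R$ be one of the columns of class $P$, restricted to $R$.

Take any $Q$ with support $R$, and any $k\in R$. Columns $i$ and $j$ of $T_Q$ are zero. Applying (8) to $B=\{i,k\}$, and then to $B=\{j,k\}$ with $i$ and $j$ exchanged, gives $T_Q(i,k)=T_Q(j,k)$. Divide this equality by $Q_k$ and group the proxy levels by class. Since $k\in R$ was arbitrary, we obtain
$$\sum_P\alpha_P\frac{u_P}{Qu_P}=0,$$
where $Q$ is now regarded as a vector in $\mathbb R^R$. By homogeneity, this holds on the whole open positive orthant. Therefore, the polynomial identity
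$$\sum_P\alpha_Pu_P\prod_{P'\ne P}(Qu_{P'})=0$$
holds for all $Q\in\mathbb R^R$.

Fix $P$. The vectors $u_{P'}$ are pairwise non-proportional, and a real vector space is not a finite union of proper subspaces. So there is a $Q\in\mathbb R^R$ with $Qu_P=0$ and $Qu_{P'}\ne0$ for all $P'\ne P$. Substituting it gives $\alpha_P=0$. $\square$

**Lemma 14.** *Let $K\ge4$. Then, $(M_{id}-M_{jd})(M_{kd}-M_{ld})=0$ for all $d$ and all distinct $i,j,k,l$.*

**Proof.** Let $x=M_i-M_j$, $y=M_k-M_l$, and $Z=\{d:x_dy_d\ne0\}$. Suppose that $Z$ is non-empty. We call the non-empty intersections of $Z$ with the $(i,j)$-classes *$(i,j)$-blocks*.

The ratio $y_d/M_{kd}$ is constant on each $(i,j)$-class $P$. So, if $P$ meets $Z$, then $y_d\ne0$ throughout $P$, and hence $x_d=0$ on $P\setminus Z$. By Lemma 13, $x$ sums to zero over each block. As $x$ has no zeros in $Z$, each block has at least two elements.

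Let $V$ be the space of vectors $h\in\mathbb R^Z$ such that $\sum_{d\in F}M_{kd}h_d=0$ for every $(i,j)$-block $F$. Each block imposes one independent constraint. Thus, $\dim V\ge|Z|/2$, with equality only if all the blocks are pairs. Extend $h\in V$ by zeros outside $Z$. On a block, every row other than $i$ and $j$ is proportional to row $k$. Hence, $(Mh)_c=0$ for all $c\notin\{i,j\}$.

Define $V'$ in the same way from the $(k,l)$-blocks, with row $i$ in place of row $k$. Then, $\dim V'\ge|Z|/2$, and $(Mh)_c=0$ for all $h\in V'$ and $c\notin\{k,l\}$. Any $h\in V\cap V'$ therefore satisfies $Mh=0$, so $h=0$ by Lemma 12. It follows that $\mathbb R^Z=V\oplus V'$, and that all the blocks of both kinds are pairs.

On an $(i,j)$-block, the two entries of $x$ sum to zero, so $|x_d|$ is constant. As $|y_d|/M_{kd}$ is also constant, $|x_dy_d|$ is proportional to $M_{kd}$ on the block. Consequently, the vector $(|x_dy_d|)_{d\in Z}$ is orthogonal to $V$. By symmetry, it is orthogonal to $V'$. It must then be zero, which contradicts the definition of $Z$. $\square$

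**Proof of Theorem 6.** Flat distributions are safe by Theorem 5. When $K=2$, every distribution that satisfies the conditions of the theorem is flat, so there is nothing more to prove.

Let $K\ge4$ and let $p(D|C)$ be safe. Consider a non-constant column $v$ of $M$, with $v_i\ne v_j$. By Lemma 14, all its other entries share a value $q$. Applying the lemma to the pairs $(i,k)$ and $(j,l)$, where $k$ and $l$ are two further levels, gives $(v_i-q)(v_j-q)=0$. Thus, each column is constant apart from at most one entry, and we can write
$$M_{cd}=q_d+\rho_d1\{c=\phi(d)\}$$
for some map $\phi$, with $\rho_d=0$ for constant columns. Let $\rho=1-\sum_dq_d$. Since the rows sum to one,
$$\sum_{d:\ \phi(d)=c}\rho_d=\rho\quad\text{for all }c.$$
Suppose that $\rho=0$. Then, any row that receives a nonzero $\rho_d$ receives at least two. At most $K/2$ rows can do so. Hence, at least two rows equal $(q_1,\dots,q_K)$, which is a contradiction. Therefore, $\rho\ne0$. This forces $\phi$ to be onto and thus a permutation, with $\rho_d=\rho$ for all $d$. So $p(D|C)$ is flat.

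Finally, let $K=3$. If $D$ has two levels, then $p(D|C)$ is not safe by Lemma 12. Condition (3) fails too, because the three rows are distinct and collinear, and we can take $i$ to be the middle one. So assume that $D$ has three levels.

Taking complements of two-element sets shows that (8) is equivalent to $T_Q(i,i)\ge T_Q(j,i)$ for all $Q$ and $i\ne j$. Let $k$ be the third level, and let
$$x=M_i-M_j,\quad y=M_i-M_k,\quad r=QM,\quad\langle x,y\rangle_Q=\sum_d\frac{x_dy_d}{r_d}.$$
Since $\langle x,r\rangle_Q=0$ and $M_i-r=Q_jx+Q_ky$,
$$T_Q(i,i)-T_Q(j,i)=Q_i\langle x,M_i\rangle_Q=Q_i\big(Q_j\langle x,x\rangle_Q+Q_k\langle x,y\rangle_Q\big).\tag{9}$$
If $p(D|C)$ is safe, then equation (9) gives $\langle x,y\rangle_Q\ge0$ whenever $Q$ has support $\{i,k\}$. By continuity, the same holds at $Q=e_i$ and $Q=e_k$. Exchanging $j$ and $k$ gives it at $Q=e_j$. This is condition (3).

Conversely, assume (3). Consider the quadratic form
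$$G(w)=x_1y_1w_2w_3+x_2y_2w_1w_3+x_3y_3w_1w_2.$$
Then, $G(r)=r_1r_2r_3\langle x,y\rangle_Q$, and (3) says that $G(M_l)\ge0$ for all $l$. Substituting $x_3=-x_1-x_2$ and $y_3=-y_1-y_2$ gives
$$G(x)=G(y)=0,\qquad G(x-y)=-(x_1y_2-x_2y_1)^2.$$
As $G$ is a quadratic form and $\sum_lQ_l=1$,
$$\begin{aligned}G(r)&=\sum_lQ_lG(M_l)-\sum_{l<n}Q_lQ_nG(M_l-M_n)\\&=\sum_lQ_lG(M_l)+Q_jQ_k(x_1y_2-x_2y_1)^2\ge0.\end{aligned}$$
Hence, the right side of equation (9) is non-negative for all $Q$, and $p(D|C)$ is safe by Lemma 11. $\square$

**Proof of Corollary 7.** By Theorem 6, $p(D|C)$ is not safe. Now apply the last part of Lemma 11. $\square$

We close with the two examples announced in Section 4. In both, $i\in B$ and $j\notin B$.

First, suppose that level $K$ is always recorded correctly. Each level $c<K$ is recorded as $K$ with probability $t_c\in(0,1)$, and correctly otherwise. If $u$ is the posterior probability of $B$ given $D=K$, then $T_Q(i,B)\ge u\ge T_Q(j,B)$. This proxy is therefore safe, but it is not flat when the $t_c$ differ.

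Second, let $D$ consist of $K$ binary tests that are independent given $C$. Test $k$ is positive with probability $3/4$ if $C=k$, and with probability $1/4$ otherwise. The posterior probability of $B$ is increasing in test $i$ and decreasing in test $j$. Changing the true level from $j$ to $i$ makes test $i$ stochastically larger and test $j$ stochastically smaller, and it leaves the others unchanged. Thus, $T_Q(i,B)\ge T_Q(j,B)$, and this strictly positive proxy with $2^K$ levels is safe.

## C Proofs for Section 4.1

**Proof of Theorem 8.** Let $Q=p(C|a')$, and let $T_Q^*$ be computed from $p^*(D|C)$. Each term in the definition of $T_Q$ has three factors that involve $M$. So corresponding entries of $T_Q$ and $T^*_Q$ are within a factor $L=e^{3\varepsilon}$ of each other.

For $u=T_Q(i,B)$ and $u^*=T^*_Q(i,B)$, with any $i$ and $B$, this gives $u^*\le Lu$ and $1-u\le L(1-u^*)$. Adding the two inequalities, and then exchanging $u$ and $u^*$, yields
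$$|u^*-u|\le\frac{L-1}{L+1}=\tanh(3\varepsilon/2)\le3\varepsilon/2.$$
Hence, $\delta^*(Q)\ge\delta(Q)-3\varepsilon\ge\gamma-3\varepsilon$ by the proof of Theorem 5. The result follows from Lemma 11. $\square$

**Proof of Theorem 9.** Let $Q=p(C|a')$, $i\in B$, and $j\notin B$. Then, $T_Q(i,B)\ge T_Q(i,i)\ge\tau$ and $T_Q(j,B)\le1-T_Q(j,j)\le1-\tau$. Thus, $\delta(Q)\ge2\tau-1$, and the bound follows from Lemma 11.

To attain it, let $K=4$. With probability $\alpha\in[0,1]$, let $D$ reveal $C$. Otherwise, let it reveal only whether $C\in\{1,2\}$ or $C\in\{3,4\}$. Proxy levels of probability zero are discarded. Let
$$p(C|a)=p(C|\bar a)=Q=\tfrac12(s,1-s,1-s,s),\qquad p(C)=Q-\eta(e_1-e_4),$$
with $0<s\le1/2$ and $0<\eta<s/2$. These distributions can be realized by making $p(a)$ and $p(\bar a)$ small, and giving the remaining probability to a third exposure level.

In this model, $\tau=T_Q(1,1)=T_Q(4,4)=\alpha+(1-\alpha)s$, which can take any value in $(0,1]$. Also, $W_{\text{crude}}=2\eta$. For $B=\{1,3\}$, we have $T_Q(1,B)=\tau$ and $T_Q(4,B)=1-\tau$. Therefore,
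$$W_{\text{obs}}=2\eta\,\|(e_1-e_4)(I-T_Q)\|\ge2\eta\big(1-T_Q(1,B)+T_Q(4,B)\big)=2(1-\tau)W_{\text{crude}}.$$
Together with the upper bound, this gives equality. $\square$
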